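# A Geometric-Mean Proof of the Training Error Bounds for Asymmetric AdaBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

*Hou, Liu and Tan gave two product bounds on the training error of AdaBoost with a variable asymmetric factor. Because the factor varies, the sample weights are not determined by the class and the final vote, and their proof needs a separate estimate for each class to connect the weights to the error. In this paper one observation replaces these estimates. Every point has two possible weights per unit cost, one for each label, and a misclassified sample carries the larger. It therefore carries at least their geometric mean, in which the costs cancel. Both bounds follow in a few lines, with the same leading factor as in the original proof. Two examples show that this factor cannot be replaced by a universal constant, or even by a smaller power of itself.*

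## 1 Introduction

Freund and Schapire [3] bounded the training error of AdaBoost by showing that the total weight of the samples shrinks while every misclassified sample stays heavy. Schapire and Singer [8] expressed the bound as a product of normalizers, and handled real-valued weak classifiers by convexity.

In detection problems a missed target costs more than a false alarm, and several variants of AdaBoost reflect this. Fan *et al.* [2] put costs into the weight update. Viola and Jones [9] spread a fixed cost ratio over the rounds. Landesa-Vázquez and Alba-Castro [6] showed that the classical analysis carries over when costs enter only through the initial weights. Iosifidis *et al.* [5] let the costs change during training, but studied the ordinary error of a different algorithm.

Hou, Liu and Tan [4] choose a new asymmetric factor in every round. As Wang *et al.* [10] remark, this leaves the underlying loss function unclear. The proof of Theorem 1 in [4], the only one known to us, gets around the difficulty in three stages. It makes all coefficients nonnegative. It then compares each class with the symmetric exponential loss by shifting the weak classifiers. Finally it solves two equations to match the threshold and an auxiliary scale to the costs.

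In this paper we remove all three stages, Eqs. (10)–(18) of [4]. We compare the weights for the two labels with each other, which only requires their ratio and their product. Comparing two competing quantities with a geometric mean is a familiar device from the Bhattacharyya and Chernoff bounds in hypothesis testing [1]. We keep the weight-counting plan of [3] and the convexity inequality of [8], both of which are also used in [4].

Section 2 defines the error and the algorithm and states the theorem. Section 3 examines the leading factor, and Section 4 concludes. The complete proof is in the Appendix and does not depend on Section 3.

## 2 Boosting with a Variable Asymmetric Factor

### 2.1 The Asymmetric Error

Let $x_1,\dots,x_N$ be samples with classes $s_i=\pm1$. The initial weights $w_i^1$ give each class mass $\frac12$, shared equally among its samples. Fix costs $a\ge b>0$ with $a+b=1$, and put $\kappa_+=\sqrt{a/b}$ and $\kappa_-=\sqrt{b/a}$.

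As in [4], $FRR$ and $FAR$ are the initial masses of the rejected positives and of the accepted negatives. The normalized asymmetric error of a classifier $H$ is

$$\varepsilon=\frac{a\,FRR+b\,FAR}{\sqrt{ab}}=\sum_{i:\,H(x_i)\ne s_i}\kappa_{s_i}w_i^1. \tag{1}$$

### 2.2 The Algorithm and Its Bounds

Figure 1 shows the algorithm of [4], with the choices in each round left open.

---

For $t=1,\dots,T$:

1. Choose a weak classifier $h_t$ with values in $[-1,1]$, a factor $a_t$ and a coefficient $\alpha_t$.
2. Put $b_t=1-a_t$. Let $y_i^t=a_t$ for positives and $y_i^t=-b_t$ for negatives.
3. Set $w_i^{t+1}=w_i^t\,e^{-\alpha_ty_i^th_t(x_i)}/Z_t$, where $Z_t$ makes the new weights sum to 1.

**Output:** $H(x)=1$ if $\sum_t\alpha_th_t(x)\ge\ln(b/a)$, and $H(x)=-1$ otherwise.

---

**Figure 1. Boosting with a variable asymmetric factor.**

Two parameter rules are used in [4], one for each bound. As there, the formulas are understood to be defined and finite.

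**Rule I** (Figure 1 of [4]). Take $a_t\ge b_t>0$ and

$$\gamma_t=\frac1{a_t}\sum_iw_i^ty_i^th_t(x_i),\qquad a_t\alpha_t=\frac12\ln\frac{1+\gamma_t}{1-\gamma_t}.$$

**Rule II** (Eq. (28) of [4]). Here $h_t$ takes values $\pm1$. Let $A_t,B_t$ be the $w^t$-masses of the positives that $h_t$ accepts and rejects. Let $C_t,D_t$ be those of the negatives that it accepts and rejects. Determine $\alpha_t$ and $a_t$ by

$$a_t\alpha_t=\frac12\ln\frac{A_t}{B_t},\qquad b_t\alpha_t=\frac12\ln\frac{D_t}{C_t}.$$

**Theorem 1** (Hou, Liu and Tan). *Let $C=\exp\sum_{t=1}^T|(a_t-\frac12)\alpha_t|$. However the weak classifiers are selected, Rule I gives*

$$\varepsilon\le C\prod_{t=1}^T\sqrt{1-\gamma_t^2}, \tag{2}$$

*and Rule II gives*

$$\varepsilon\le C\prod_{t=1}^T2\left(\sqrt{A_tB_t}+\sqrt{C_tD_t}\right). \tag{3}$$

The statement in [4] only calls $C$ a constant. Its proof, at Eqs. (25)–(26), takes that constant to be an upper bound for $\exp\sum_t(a_t-\frac12)\alpha_t$, where $a_t\ge\frac12$ and $\alpha_t\ge0$. This expression is exactly our $C$, so (2) and (3) hold with every constant supplied by the original proof.

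It is also suggested in [4], on empirical grounds, that this expression stays bounded as $T$ grows. We do not claim this. The next section shows that the theorem is false if $C$ is required to be independent of $T$.

## 3 Examples

**Rule I.** Take one positive sample, one negative sample and the single weak classifier $h\equiv1$. Let $a>\frac12$, and choose $a_t\in[\frac12,a]$ to maximize $|\gamma_t|$, as in [4]. Since $H$ is constant, $\varepsilon\ge\kappa_-/2$ for every $T$.

Put $g=1-\frac1{2a}$. If the current weights are $w_+$ and $w_-$, the available margins are

$$\gamma(r)=w_+-rw_-,\qquad r=b_t/a_t\in[1-2g,\,1].$$

The identity $\gamma(1-2g)-(1-g)\gamma(1)=g$ forces $|\gamma_t|\ge g/2$ in every round. Hence the product in (2) tends to zero while the error does not. No constant independent of $T$ can serve in (2), even one that depends on the data. Also $B_t=D_t=0$ here, so (3) fails under Rule I and does require Rule II.

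For $g\le\frac14$ this run is a cycle of length two (see [7] for cycles of ordinary AdaBoost). The first round selects $a_1=a$ and $\gamma_1=g$, so

$$\alpha_1=2(1-g)\operatorname{artanh}g>2g(1-g)>\frac g{1-g}>-\ln(1-g).$$

The new ratio $w_+/w_-=e^{-\alpha_1}$ is thus below the midpoint $1-g$ of the range of $r$. The second round therefore selects $r=1$, with $\gamma_2=-\tanh(\alpha_1/2)$ and $\alpha_2=-\alpha_1$. This restores equal weights. For $T=2k$ and fixed $\lambda<1$,

$$\frac1k\ln\Big(C^\lambda\prod_t\sqrt{1-\gamma_t^2}\Big)=\lambda g\operatorname{artanh}g+\frac12\ln(1-g^2)-\ln\cosh\frac{\alpha_1}2=(\lambda-1)g^2+O(g^3).$$

This is negative for small $g$. So $C$ cannot be replaced in (2) by a constant multiple of $C^\lambda$.

**Rule II.** Let $a=\frac34$ and let $L\ge2$ be an integer. Take samples in $\{\pm1\}^2$, with the two coordinates as weak classifiers. Choose multiplicities so that the coordinates are independent within each class, and are correct with the odds in Table 1.

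| Classifier | Odds on positives | Odds on negatives | $\alpha_t$ | $a_t$ |
|---|---|---|---|---|
| First coordinate | $L^2:1$ | $L^2:1$ | $2\ln L$ | $1/2$ |
| Second coordinate | $L^3:1$ | $L:1$ | $2\ln L$ | $3/4$ |

**Table 1. Two weak classifiers and their parameters under Rule II.**

An update makes the odds of the chosen coordinate even and leaves those of the other unchanged. Two rounds of minimizing $Z_t$ therefore use each coordinate once, and $C=\sqrt L$.

A round with odds $R:1$ on a class multiplies its unnormalized mass by $2\sqrt R/(R+1)\le2/\sqrt R$. So the product in (3), which equals $Z_1Z_2$ by (7) below, is at most $4L^{-3/2}$. On the other hand, $H$ accepts every negative whose second coordinate is $+1$. Thus

$$\varepsilon\ge\frac1{2\sqrt3\,(L+1)}\ge\frac1{6L}\ge\frac{C\,Z_1Z_2}{24}.$$

As $L\to\infty$, the factor $C$ is unbounded and (3) remains tight to within a factor of 24.

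## 4 Conclusions

The strong classifier of asymmetric AdaBoost outputs the label with the smaller weight per unit cost. Its error can therefore be bounded without a symmetric loss, a sign convention, or separate estimates for the two kinds of mistake. The argument also explains the quantities in the theorem. Dividing the error by $\sqrt{ab}$ makes the two costs multiply to 1, and $1/C$ is a lower bound on the geometric mean of the two weights. The examples show that a small product alone does not guarantee a small error when the asymmetric factor varies.

## Appendix

**Proof of Theorem 1.** For any point $x$, define its weights per unit cost under the two labels:

$$m_+(x)=\frac{e^{-\sum_ta_t\alpha_th_t(x)}}{\kappa_+},\qquad m_-(x)=\frac{e^{\sum_tb_t\alpha_th_t(x)}}{\kappa_-}.$$

Since $a_t+b_t=1$, $\kappa_+\kappa_-=1$ and $|h_t|\le1$,

$$\frac{m_-}{m_+}=\frac ab\,e^{\sum_t\alpha_th_t},\qquad \sqrt{m_+m_-}=e^{-\sum_t(a_t-\frac12)\alpha_th_t}\ge\frac1C. \tag{4}$$

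By the first formula, $H(x)=1$ exactly when $m_-(x)\ge m_+(x)$. So for a misclassified sample, $m_{s_i}(x_i)$ is the maximum of the two, and by the second formula it is at least $1/C$. Using (1) and then unrolling the weight update,

$$\varepsilon\le C\sum_i\kappa_{s_i}w_i^1\,m_{s_i}(x_i)=C\sum_iw_i^{T+1}\prod_tZ_t=C\prod_tZ_t. \tag{5}$$

Under Rule I, the numbers $u_i=y_i^th_t(x_i)/a_t$ lie in $[-1,1]$ and have $w^t$-mean $\gamma_t$. For $u\in[-1,1]$,

$$e^{-a_t\alpha_tu}\le\frac{1-\gamma_tu}{\sqrt{1-\gamma_t^2}}, \tag{6}$$

because the left side is convex, the right side is affine, and they agree at $u=\pm1$. Averaging over the $u_i$ gives $Z_t\le\sqrt{1-\gamma_t^2}$, and (2) follows.

Under Rule II, the update before normalization turns each of the masses $A_t,B_t$ into $\sqrt{A_tB_t}$, and each of $C_t,D_t$ into $\sqrt{C_tD_t}$. Hence

$$Z_t=2\left(\sqrt{A_tB_t}+\sqrt{C_tD_t}\right), \tag{7}$$

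and (3) follows. ∎

**Remark.** The same proof gives a stronger result. For any $c\in[0,1]$,

$$\max(m_+,m_-)\ge m_+^{1-c}m_-^{c}=(a/b)^{c-\frac12}\,e^{-\sum_t(a_t-c)\alpha_th_t}.$$

Both bounds therefore hold with $C$ replaced by

$$\min_{0\le c\le1}\;(b/a)^{c-\frac12}\exp\sum_t|(a_t-c)\alpha_t|.$$

The choice $c=\frac12$ gives Theorem 1. If all the $a_t$ equal one value in $[\frac12,1]$, the new factor is at most 1 for every $T$.
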